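# The distance correlation $t$-test in high dimension: a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G10; secondary 62H20, 60F05

*Keywords:* Distance correlation; high dimension; Student $t$; unbiased test; moment conditions

## Abstract

Székely and Rizzo stated that, for a fixed sample size $n\ge4$ and iid coordinates of positive finite variance, their distance correlation $t$ statistic has a Student limit under independence as the dimensions grow, and that the resulting test is unbiased. Both claims are false in that generality. We give counterexamples and a short proof of a corrected theorem. The Student limit holds when the coordinates have finite moments of order $8/3$, and no smaller exponent suffices. Under these moments the test is asymptotically unbiased at every level, provided the normalized sample inner products are jointly normal in the limit. This proviso holds when the coordinates come in iid pairs. In that case, and under independence, one of the two vectors needs only finite variance. The proof uses one orthogonal projection, one identity for the square root, and one comparison of angles.

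## 1. Introduction

The distance correlation $t$-test of Székely and Rizzo [9] tests the independence of $\mathbf X\in\mathbb R^p$ and $\mathbf Y\in\mathbb R^q$ when the dimensions are large and the sample size $n$ is fixed. This paper gives a short proof of the theorem behind the test and corrects its hypotheses.

### 1.1. Overview and background

Theorem 1 of [9] assumes that each vector has iid coordinates with positive finite variance. It makes two assertions about a statistic $\mathcal T_n$, with $\nu=n(n-3)/2$.

- (i) Under independence, $\mathcal T_n$ converges in distribution to Student's $t_{\nu-1}$ as $p,q\to\infty$.
- (ii) The test that rejects for large $\mathcal T_n$ is unbiased.

**Neither assertion can be proved as printed.** Example 1 contradicts (i) with coordinates that have all moments of order below $8/3$. The gap in [9] is in the derivation of its formula (A.6), where a remainder is shown to be negligible only after division by a quantity of order $\sqrt p$. Assertion (ii) can only hold asymptotically (Remark 1). Its proof in [9] also takes for granted that the limits arising from the two samples are jointly normal, and Example 2 shows that (ii) can fail when they are not.

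Our Theorem 1 proves (i) and the asymptotic form of (ii) with these two points repaired. Proposition 1 then removes the extra moment from one of the two vectors, under independence or when the coordinates come in iid pairs.

The original proof finds weak limits for the norms and inner products of the observations and cancels the norms by direct calculation. It then uses an eigenvalue computation and two Cochran decompositions. The closest later proof, and the simplest we know of, is that of Zhu, Zhang, Yao and Shao [12], which allows dependent coordinates. They expand the sample distance covariance and bound its remainder under rate assumptions. Assuming a joint central limit theorem, they then pass to three quadratic forms in a projection matrix of rank $\nu$. Chakraborty and Zhang [2] treat a wider class of metrics and obtain noncentral $t$ mixtures under alternatives. The normal limits in [5, 8] concern a different regime, in which $n$ also grows.

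Several of our ingredients are known.

- The inner product space of $\mathcal U$-centered matrices is due to Székely and Rizzo [10], and the projection of rank $\nu$ appears in [12]. Zhang [11] identifies it as the removal of additive effects and recognizes $\mathcal T_n$ as a regression $t$ statistic. Lemma 1 is thus known, and we verify it directly from the definition in [9].
- Linearizing distances about their common typical value is standard [6, 9, 12]. The rate needed in Lemma 2 occurs as an assumption for a two-sample problem in [2, Assumption 4.3].
- The covariance structure in Lemma 3 is in [12], and the derivation of Student's law from a random angle goes back to Fisher [4].

The simplification comes from approximating the two projected distance arrays themselves and then taking the angle between them. No expansion of the covariance statistic, limit law for the norms, distribution theory of quadratic forms, or noncentral distribution is needed. Unbiasedness reduces to the fact that adding a positive multiple of $u$ to $w$ turns $w$ toward $u$. We have not found the threshold $8/3$, Proposition 1, or the counterexamples in the literature.

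### 1.2. Preliminaries and notation

Fix $n\ge4$ and let $(\mathbf X_i,\mathbf Y_i)$, $1\le i\le n$, be iid copies of $(\mathbf X,\mathbf Y)$. Throughout, the coordinates $X_{ik}$ of $\mathbf X_i$ are iid copies of $\xi$, and the coordinates $Y_{ik}$ of $\mathbf Y_i$ are iid copies of $\eta$. The laws of $\xi$ and $\eta$ are fixed and have positive finite variance. Shifting or rescaling either sample does not change the statistic, so outside the counterexamples we take $\xi$ and $\eta$ to have mean $0$ and variance $1$. Limits are along an arbitrary sequence with $p,q\to\infty$, and $\Rightarrow$ denotes weak convergence.

Write
$$
a_{ij}=|\mathbf X_i-\mathbf X_j|,\qquad b_{ij}=|\mathbf Y_i-\mathbf Y_j|,\qquad
C_{ij}=\frac{\langle\mathbf X_i,\mathbf X_j\rangle}{\sqrt p},\qquad D_{ij}=\frac{\langle\mathbf Y_i,\mathbf Y_j\rangle}{\sqrt q}.
$$
An *array* is a family $x=(x_{ij})_{i\ne j}$ with $x_{ij}=x_{ji}$. Arrays carry the inner product $\langle x,y\rangle=\sum_{i<j}x_{ij}y_{ij}$, and powers and roots of arrays are taken entrywise.

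An array is *additive* if $x_{ij}=u_i+u_j$ for some $u\in\mathbb R^n$. Since $2u_i=x_{ij}+x_{ik}-x_{jk}$ for distinct $i,j,k$, the additive arrays form a space of dimension $n$. Its orthogonal complement $H$ consists of the arrays with zero row sums, and
$$
\dim H=\binom n2-n=\nu\ge2 .
$$
Let $\Pi$ be the orthogonal projection onto $H$.

Besides the central limit theorem (CLT), the law of large numbers, and the basic facts on weak convergence in [1], we use the Marcinkiewicz–Zygmund law [7] (see also [3, Section 2.5]): if $Z_k$ are iid and $E|Z_1|^r<\infty$ for some $1<r<2$, then
$$
p^{-1/r}\sum_{k=1}^p(Z_k-EZ_1)\to0\quad\text{almost surely}. \tag{1.1}
$$

Section 2 defines the statistic, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 is a summary, and the proofs are in the Appendix.

## 2. Definitions and motivation

### 2.1. The modified statistics

Put $\bar a_i=n^{-1}\sum_ja_{ij}$ and $\bar a=n^{-1}\sum_i\bar a_i$. The corrected distances of [9, Section 2.4] can be written
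$$
A^*_{ij}=a_{ij}-\frac n{n-1}(\bar a_i+\bar a_j-\bar a)\quad(i\ne j),\qquad A^*_{ii}=\frac n{n-1}(\bar a_i-\bar a),
$$
and $B^*$ is formed from $b$ in the same way. Define
$$
\mathcal U_n^*(\mathbf X,\mathbf Y)=\sum_{i\ne j}A^*_{ij}B^*_{ij}-\frac2{n-2}\sum_iA^*_{ii}B^*_{ii},
$$
$$
\mathcal R_n^*=\frac{\mathcal U_n^*(\mathbf X,\mathbf Y)}{\sqrt{\mathcal U_n^*(\mathbf X,\mathbf X)\,\mathcal U_n^*(\mathbf Y,\mathbf Y)}},\qquad
\mathcal T_n=\frac{\sqrt{\nu-1}\,\mathcal R_n^*}{\sqrt{1-(\mathcal R_n^*)^2}} .
$$
Here $\mathcal R_n^*=0$ if its denominator vanishes, and $\mathcal T_n=\pm\infty$ if $\mathcal R_n^*=\pm1$. The test of level $\alpha$ rejects when $\mathcal T_n>c_\alpha$, where $P\{t_{\nu-1}>c_\alpha\}=\alpha$.

For nonzero $u,w\in H$ let
$$
T(u,w)=\sqrt{\nu-1}\,\cot\angle(u,w)\in[-\infty,\infty],
$$
and set $T(u,w)=0$ if either argument is zero. The function $T$ is symmetric, and it is continuous wherever both arguments are nonzero. It is unchanged when $u$ and $w$ are multiplied by nonzero scalars of the same sign.

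### 2.2. Motivation

The projection $\Pi$ removes the two squared norms from $a_{ij}^2=|\mathbf X_i|^2+|\mathbf X_j|^2-2\langle\mathbf X_i,\mathbf X_j\rangle$. What remains obeys the CLT under finite variance alone. The statistic, however, uses $a_{ij}$, and linearizing the square root costs an error of order $(a_{ij}^2-2p)^2/p^{3/2}$. This error is negligible when $a_{ij}^2-2p=o_P(p^{3/4})$, which explains the exponent $8/3$.

### 2.3. Alternatives

The laws of $\xi$ and $\eta$ do not determine the joint law of $(\mathbf X,\mathbf Y)$. The argument for unbiasedness in [9] uses the following condition tacitly. It corresponds to Assumption D3 of [12].

**Condition (N).** Every subsequential weak limit of $(C,D)$ is multivariate normal, possibly degenerate.

We call the coordinates *paired* if there is an iid sequence $(\xi_k,\eta_k)_{k\ge1}$, with a fixed bivariate law, such that $(\mathbf X,\mathbf Y)$ is distributed as $((\xi_k)_{k\le p},(\eta_k)_{k\le q})$. The dependence within a pair is arbitrary, and independence of $\mathbf X$ and $\mathbf Y$ is a special case.

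## 3. The $t$-test for independence in high dimension

The first lemma expresses the statistic as an angle, and the second replaces distances by inner products.

**Lemma 1.** *We have $\mathcal U_n^*(\mathbf X,\mathbf Y)=2\langle\Pi a,\Pi b\rangle$. Consequently $\mathcal T_n=T(\Pi a,\Pi b)$.*

**Lemma 2.** *If $E|\xi|^{8/3}<\infty$, then $-\sqrt2\,\Pi a=\Pi C+o_P(1)$. The same holds for $\eta$, $b$ and $D$.*

The next two lemmas describe the limit. From now on $G$ and $W$ are independent standard normal vectors in $H$.

**Lemma 3.** *Paired coordinates satisfy (N). Under (N), every subsequence has a further subsequence along which*
$$
(\Pi C,\Pi D)\Rightarrow(G,\ \rho G+\sigma W),\qquad \sigma=\sqrt{1-\rho^2},
$$
*for some $\rho\in[0,1]$. If $\mathbf X$ and $\mathbf Y$ are independent, then $\rho=0$.*

**Lemma 4.** *Let $(\lambda,V)\in[0,\infty)\times H$ be independent of $G$ and almost surely different from $(0,0)$. Then, for all real $c$,*
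$$
P\{T(G,\lambda G+V)>c\}\ge P\{t_{\nu-1}>c\},
$$
*with equality if $\lambda=0$ almost surely.*

The lemmas are proved in Appendices A.1–A.4.

**Theorem 1.** *Fix $n\ge4$. Suppose that each of $\mathbf X$ and $\mathbf Y$ has iid coordinates with positive variance and a finite absolute moment of order $8/3$. Let $p,q\to\infty$, at any relative rate.*

*(i) If $\mathbf X$ and $\mathbf Y$ are independent, then $P\{\mathcal T_n<t\}\to P\{t_{\nu-1}<t\}$ for every real $t$.*

*(ii) If (N) holds, and in particular if the coordinates are paired, then*
$$
\liminf P\{\mathcal T_n>c_\alpha\}\ge\alpha\qquad\text{for every }\alpha\in(0,1).
$$

*Thus the test has asymptotic level $\alpha$ and is asymptotically unbiased against these alternatives.*

The proof is in Appendix A.5. The following supplement is not used in it.

**Proposition 1.** *If $\mathbf X$ and $\mathbf Y$ are independent, or more generally have paired coordinates, Theorem 1 remains true when one of $\xi,\eta$ has a finite absolute moment of order $8/3$ and the other has only finite variance.*

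See Appendix A.6 for the proof. The only cases of assertion (i) of [9] left out are therefore those in which both vectors lack a moment of order $8/3$. The next section shows that the assertion can fail there.

## 4. Counterexamples

**Example 1 (No smaller exponent suffices).** Let $x_0=1$ and $p_1=4$. For $m\ge1$, set $x_m=p_m^{3/8}x_{m-1}$ and choose an integer $p_{m+1}\ge\max(p_m^2,e^{x_m})$. Let $\xi$ and $\eta$ be symmetric with
$$
P\{|\xi|=x_m\}=P\{|\eta|=x_m\}=1/p_m,\qquad m\ge1,
$$
and put the remaining mass at $0$. All absolute moments of order less than $8/3$ are finite, so the variance is finite. Yet for independent $\mathbf X$ and $\mathbf Y$ with $p=q=p_m$, and for every $n\ge4$,
$$
\liminf_{m\to\infty}P\{\mathcal T_n>c\}\ge e^{-2n}\qquad\text{for every real }c. \tag{4.1}
$$
Hence $\mathcal T_n$ is not even tight. The proof is in Appendix A.7.

**Example 2 (Condition (N) cannot be omitted).** Let $n=4$ and $p=q$. Let $\mathbf X$ be standard normal and $\mathbf Y=\varepsilon\mathbf X$, where $\varepsilon$ is an independent fair sign. The two vectors are dependent, and each has iid standard normal coordinates. At level $\alpha=1/2$, where $c_\alpha=0$,
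$$
\lim P\{\mathcal T_4>0\}<0.497<\alpha. \tag{4.2}
$$
The proof is in Appendix A.8. This refutes unbiasedness at all levels for arbitrary joint laws. We do not decide whether it can also fail at small levels.

**Remark 1.** Unbiasedness also fails in fixed dimensions. Take paired coordinates with $\xi=\eta$ Bernoulli with mean $\delta$. With probability at least $1-n\max(p,q)\delta$, all observations vanish and $\mathcal T_n=0$. For any $\alpha<1/2$, the power is therefore below $\alpha$ once $\delta$ is small.

## 5. Summary

The statistic $\mathcal T_n$ is a scaled cotangent of the angle between two vectors in a space of dimension $\nu$. For iid coordinates with moments of order $8/3$, each vector is asymptotically standard normal after rescaling. Under independence, rotation invariance gives Student's law. Under (N), dependence adds to one vector a nonnegative multiple of the other, which can only reduce the angle. The exponent $8/3$ cannot be lowered for both vectors at once, and (N) cannot simply be dropped.

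## Appendix. Proofs of statements

### A.1. Proof of Lemma 1

Regard the off-diagonal entries of $A^*$ and $B^*$ as arrays. From the definition, $a-A^*$ is additive, $\sum_iA^*_{ii}=0$, and
$$
\sum_{j\ne i}A^*_{ij}=n\bar a_i-\frac n{n-1}\big((n-2)\bar a_i+\bar a\big)=A^*_{ii}.
$$
The additive array $h_{ij}=(A^*_{ii}+A^*_{jj})/(n-2)$ has these same row sums. So $A^*-h$ lies in $H$ and differs from $a$ by an additive array, which means that $\Pi a=A^*-h$. Since $\Pi b-B^*$ is additive and $B^*$ has row sums $B^*_{ii}$,
$$
\langle\Pi a,\Pi b\rangle=\langle A^*-h,B^*\rangle=\sum_{i<j}A^*_{ij}B^*_{ij}-\frac1{n-2}\sum_iA^*_{ii}B^*_{ii}=\tfrac12\,\mathcal U_n^*(\mathbf X,\mathbf Y).
$$
Hence $\mathcal R_n^*$ is the cosine of the angle between $\Pi a$ and $\Pi b$, and it is $0$ if either is zero. $\square$

### A.2. Proof of Lemma 2

Put $s=\sqrt{2p}$. Apply $\Pi$ to the identity $2sa=s^2+a^2-(a-s)^2$. Constants are additive and $\Pi(a^2)=-2\sqrt p\,\Pi C$, so
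$$
-\sqrt2\,\Pi a=\Pi C+\frac{\Pi\big((a-s)^2\big)}{2\sqrt p}.
$$
The variables $(X_{ik}-X_{jk})^2$, $k\le p$, are iid with mean $2$ and a finite moment of order $4/3$. By (1.1), $a_{ij}^2-s^2=o_P(p^{3/4})$. Therefore
$$
(a_{ij}-s)^2\le\frac{(a_{ij}^2-s^2)^2}{s^2}=o_P(\sqrt p).\qquad\square
$$

### A.3. Proof of Lemma 3

The array $C$ is $p^{-1/2}$ times the sum of the $p$ iid arrays $(X_{ik}X_{jk})_{i\ne j}$, which are centered and have identity covariance. By the CLT, $C$ converges to a standard normal array, and so does $D$. In particular $(C,D)$ is tight.

For paired coordinates, pass to a subsequence along which, say, $p\le q$ and $p/q$ converges. The terms with $k\le p$ and those with $p<k\le q$ contribute independently to $(C,D)$. The CLT applies to the first contribution. It applies to the second unless $p/q\to1$, in which case that contribution is negligible. This proves (N).

Now assume (N) and take a weakly convergent subsequence. If $\{i,j\}\ne\{i',j'\}$, some index occurs only once in $C_{ij}D_{i'j'}$, so this product has mean zero. Also
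$$
EC_{ij}D_{ij}=\frac1{\sqrt{pq}}\sum_{k\le p,\ l\le q}(EX_{1k}Y_{1l})^2\ge0,
$$
and this is zero under independence. The variables $C_{ij}^2$ and $D_{ij}^2$ are nonnegative and have the same mean as their weak limits, so they are uniformly integrable [1, Theorem 3.6]. Hence so are the products $C_{ij}D_{i'j'}$, and the covariances pass to the limit. The limit is thus a jointly normal pair of standard normal arrays with cross-covariance $\rho I$, where $0\le\rho\le1$. Now apply $\Pi$. $\square$

### A.4. Proof of Lemma 4

Condition on $(\lambda,V)$. If $V=0$, then $\lambda>0$ and $T(G,\lambda G)=+\infty$. Otherwise, in an orthonormal basis of $H$ that begins with $V/|V|$,
$$
T(G,V)=\frac{G_1}{\sqrt{(G_2^2+\dots+G_\nu^2)/(\nu-1)}},
$$
which has the law $t_{\nu-1}$. Adding $\lambda G$ to $V$ does not decrease its component along $G$, and leaves unchanged its almost surely nonzero component orthogonal to $G$. Hence $T(G,\lambda G+V)\ge T(G,V)$. $\square$

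### A.5. Proof of Theorem 1

By Lemma 3, (N) holds in both parts. By Lemmas 1–3 and the continuous mapping theorem, every subsequence has a further subsequence along which
$$
\mathcal T_n=T(-\sqrt2\,\Pi a,\,-\sqrt2\,\Pi b)\Rightarrow T(G,\rho G+\sigma W)\quad\text{in }[-\infty,\infty].
$$
Apply Lemma 4 with $(\lambda,V)=(\rho,\sigma W)$. Under independence $\rho=0$, so every such limit is $t_{\nu-1}$. This proves (i). In general, every such limit gives mass at least $\alpha$ to the open set $(c_\alpha,\infty]$, and the portmanteau theorem proves (ii). $\square$

### A.6. Proof of Proposition 1

By symmetry, assume $E|\xi|^{8/3}<\infty$. We show that the error in linearizing $b$ is asymptotically independent of the normal part, so that Lemma 4 still applies.

The columns $Z_k=(X_{ik},Y_{ik})_{i\le n}$, $k\ge1$, may be taken iid. Let $c_k$ and $d_k$ be the projections onto $H$ of the arrays $(X_{ik}X_{jk})$ and $(Y_{ik}Y_{jk})$. By the law of large numbers in $L^1$,
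$$
e_q:=E|b_{12}^2/q-2|\to0 .
$$
Choose $M=M_q\to\infty$ with $Me_q\to0$. Call column $k$ *large* if $\max_i|Y_{ik}|>M$, and *small* otherwise. Both events are invariant under permutations of the observations, and $\Pi$ annihilates constant arrays. So $c_k$ and $d_k$ have mean zero on each event. Let $\mathcal F$ be generated by the indices and the entries of the large columns.

Replace each large column by an independent draw from the law of $Z_1$ conditioned to be small, and mark the resulting quantities with a prime. Then $(C',D')$ is independent of $\mathcal F$. The differences $c_k-c_k'$ are iid, centered, and zero on small columns. Since $E|c_1|^2<\infty$ and a column is large with probability tending to $0$,
$$
E|\Pi C-\Pi C'|^2=E|c_1-c_1'|^2\to0,\qquad\text{and likewise}\quad E|\Pi D-\Pi D'|^2\to0. \tag{A.1}
$$

Put $\beta_{ij}=E[b_{ij}^2\mid\mathcal F]$. Given $\mathcal F$, the difference $b_{ij}^2-\beta_{ij}$ is a sum of at most $q$ independent centered terms of variance $O(M^2)$. It is therefore $O_P(M\sqrt q)$. Jensen's inequality gives $E|\beta_{ij}/q-2|\le e_q$, so $b_{ij}+\sqrt{\beta_{ij}}=2\sqrt{2q}\,(1+O_P(e_q))$. Dividing,
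$$
b_{ij}-\sqrt{\beta_{ij}}=\frac{b_{ij}^2-\beta_{ij}}{2\sqrt{2q}}+O_P(Me_q).
$$
Moreover, $\Pi(b^2-\beta)=-2\sum_{k\le q,\ k\text{ small}}d_k$, while
$$
E\Big|q^{-1/2}\sum_{k\le q,\ k\text{ large}}d_k\Big|^2=E\big[|d_1|^2;\ \text{column 1 is large}\big]\to0.
$$
Set $K=-\sqrt2\,\Pi\sqrt\beta$, which is $\mathcal F$-measurable. These estimates, together with (A.1) and Lemma 2 for $a$, give
$$
(-\sqrt2\,\Pi a,\ -\sqrt2\,\Pi b)=(\Pi C',\ \Pi D'+K)+o_P(1).
$$

Let $\kappa=1/(1+|K|)$. The pair $(\kappa,\kappa K)$ is bounded and independent of $(C',D')$. By Lemma 3 and (A.1), every subsequence has a further one along which
$$
(-\sqrt2\,\Pi a,\ -\sqrt2\,\kappa\,\Pi b)\Rightarrow\big(G,\ \kappa_0(\rho G+\sigma W)+K_0\big),
$$
where $(\kappa_0,K_0)$ is independent of $(G,W)$ and $\kappa_0+|K_0|=1$. The second component is almost surely nonzero. Now conclude as in Appendix A.5, applying Lemma 4 with $\lambda=\kappa_0\rho$ and $V=\kappa_0\sigma W+K_0$. $\square$

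### A.7. Proof of the claims in Example 1

We have $p_m\ge4^m$ and $x_{m-1}\le\log p_m$. So the law is well defined, and for $0<r<8/3$,
$$
E|\xi|^r\le\sum_mp_m^{3r/8-1}(\log p_m)^r<\infty .
$$
Write $p=p_m$, $x=x_m$ and $y=x_{m-1}$. Then $y\to\infty$, $x=o(\sqrt p)$, and $\pi_m:=P\{|\xi|\ge x\}\sim1/p$.

Let $E_m$ be the event that exactly two of the $np$ entries $X_{ik}$ have modulus at least $x$, that both have modulus exactly $x$, and that they lie in $\mathbf X_1$ and $\mathbf X_2$ respectively, at different positions $k$. Then
$$
P(E_m)=p(p-1)\,p^{-2}(1-\pi_m)^{np-2}\to e^{-n}.
$$
Condition on $E_m$ and on the two positions. The other entries are iid, symmetric and bounded by $y$, with variance $v_m\to\operatorname{Var}\xi>0$. Put $s^2=2pv_m$ and $\delta_i=\mathbf 1\{i\le2\}$.

The two exceptional positions contribute $(\delta_i+\delta_j)x^2+O(xy)$ to $a_{ij}^2$. The contribution of the others has mean $2(p-2)v_m$ and variance $O(py^2)$. Hence
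$$
a_{ij}^2=s^2+(\delta_i+\delta_j)x^2+O_P(y\sqrt p).
$$
With $f(t)=\sqrt{s^2+tx^2}$, it follows that $a_{ij}=f(\delta_i+\delta_j)+O_P(y)$.

Let $e_{ij}=\delta_i\delta_j$. The array $f(\delta_i+\delta_j)$ is an additive array plus $\gamma e$, where $\gamma=f(2)-2f(1)+f(0)$. Since $\gamma=f''(\theta)$ for some $\theta\in(0,2)$,
$$
\gamma\sim-\frac{x^4}{4s^3}=-\frac{y^4}{4(2v_m)^{3/2}}.
$$
Thus $y/\gamma\to0$, and $\Pi a/\gamma\to\Pi e$ in conditional probability. The array $e$ is not additive, because $e_{12}+e_{34}\ne e_{13}+e_{24}$. So $\Pi e\ne0$.

The same holds for $\Pi b$ on the corresponding event for the $\mathbf Y$ sample, which is independent of $E_m$. The intersection of the two events has probability tending to $e^{-2n}$. Conditionally on it, the angle between $\Pi a$ and $\Pi b$ tends to $0$ in probability. Lemma 1 now gives (4.1). $\square$

### A.8. Proof of the claim in Example 2

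Here $D_{ij}=\varepsilon_i\varepsilon_jC_{ij}$, and the signs are independent of $C$. By Lemmas 1 and 2 and the CLT, it suffices to bound the probability that $Q=\langle\Pi C,\Pi D\rangle$ is positive when $C$ is a standard normal array. The formulas below show that $Q\ne0$ almost surely, so this probability is the limit in (4.2).

For $n=4$, the space $H$ consists of the arrays that sum to zero and are constant on each of the three pairs of disjoint edges. Put
$$
L=2^{-1/2}(C_{12}+C_{34},\ C_{13}+C_{24},\ C_{14}+C_{23}),
$$
and define $L'$ from $D$ in the same way. Then
$$
Q=\sum_kL_kL_k'-\frac13\Big(\sum_kL_k\Big)\Big(\sum_kL_k'\Big).
$$
There are three cases.

- With probability $1/8$ all four signs agree. Then $L'=L$ and $Q>0$ almost surely.
- With probability $1/2$ exactly three signs agree. Then $L'$ is standard normal and independent of $L$, so $Q>0$ with probability $1/2$.
- With probability $3/8$ the signs split evenly, and after relabeling $L'=(L_1,-L_2,-L_3)$. Then $3Q=2z_1^2-z_2^2-3z_3^2$, where $z_1=L_1$ and $z_2,z_3=(L_2\pm L_3)/\sqrt2$ are iid standard normal.

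In the last case write $(z_2,z_3)=R(\cos\phi,\sin\phi)$ and $g=\frac12+\sin^2\phi$. Since $R^2$ is exponential with mean $2$,
$$
P\{Q\le0\mid\phi\}=E\big[e^{-z_1^2/(2g)}\mid\phi\big]=\sqrt{g/(1+g)} .
$$
This function is concave in $g$, and $g$ lies in $[\frac12,\frac32]$ and has mean $1$. So in this case
$$
P\{Q\le0\}\ge\tfrac12\big(\sqrt{1/3}+\sqrt{3/5}\big)>0.675.
$$
Altogether, $P\{Q>0\}<\frac18+\frac14+\frac38(0.325)<0.497$. $\square$
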